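\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\LB}{\mathcal{L}_B}
\newcommand{\LC}{\mathcal{L}_C}
\newcommand{\life}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}

\title{\LARGE\bf The Lifetime of Lossless Power Networks Under Distributed Averaging Integral Control with Noisy Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed averaging proportional-integral (DAPI) control restores the frequency of a power network without a central coordinator, but linearized analyses show that measurement noise can make it costly in large networks. We study how long such a network remains secure. The model is the swing equation with lossless sinusoidal flows on any connected graph with $n$ nodes. Local parameters may vary within fixed bounds, and the communication Laplacian is comparable to the susceptance Laplacian. The network fails when a line reaches an angle limit below $\pi/2$ or a limit on its frequency difference. We prove that, as the noise level $\eps$ tends to zero, the logarithm of the mean lifetime is of order $r^2/\eps^2$, where $r$ is the Euclidean distance from the scheduled power injections to the nearest insecure ones. The constants do not depend on size, topology or loading. For example, $r^2=O(1/n)$ in radial networks of bounded degree. We also give an upper bound at every noise level. If susceptances are bounded below and some area of $s\le n/2$ nodes has tie capacity at most $\eps\sqrt{s}$, the mean lifetime is at most polynomial in $n$. The main tool is a Lyapunov function built from a nonlinear version of the matrix geometric mean.
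\end{abstract}

\section{Introduction}
As generation is spread over more and smaller units, it becomes attractive to spread secondary frequency control over them as well. The \emph{distributed averaging proportional-integral (DAPI)} controller~\cite{SP13,And14} does this by letting each unit integrate its own frequency error and average the result with its neighbors. Its counterpart with a single integrator is the \emph{centralized averaging PI (CAPI)} controller.

One line of research concerns the stability of such schemes under nonlinear power flows. Exponential convergence of DAPI is shown in~\cite{WPM}, low-gain stability in~\cite{SP20}, and input-to-state stability of a leaky variant in~\cite{leaky}. A second line concerns performance. Flamme, Tegling and Sandberg~\cite{FTS} found that noisy frequency measurements make the per-node resistive losses of DAPI grow like $n$ in one-dimensional lattices and like $\log n$ in two dimensions. Tegling and Sandberg~\cite{TS} extended this to coherence measures and to other communication lattices. Both studies use linearized flows and identical units.

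Since physical losses cannot grow indefinitely, the authors of~\cite{FTS} read their result as a limit on the network size that a given tuning can support. Their model does not say what goes wrong beyond that size, or how soon. These are questions about the exit time of a nonlinear system from its secure region.

Exit times have been studied for networks without secondary control~\cite{Schafer,Hindes}. When the noise is white and its variance is proportional to the damping, the exponent of the exit time is a potential energy barrier. DAPI lacks this structure. Its noise enters every integrator with the same strength, while averaging damps long waves only weakly. The exponent is then given by an optimal control problem~\cite{FW} whose dimension grows with the network.

In this paper, we solve that problem up to constant factors, for lossless networks with bounded local parameters and a communication layer comparable to the physical one. The exponent turns out to be a static quantity: the squared Euclidean distance from the scheduled injections to those that violate an angle limit. Distances of this kind are familiar as loadability margins~\cite{Dobson} and from the analysis of static overloads~\cite{Chertkov}. We are not aware of an earlier two-sided estimate of the DAPI exit time that is uniform over networks. The estimate shows that the scalings of~\cite{FTS} reappear in the \emph{exponent} of the lifetime. It also shows that this exponent can vanish as $n$ grows even when the per-node losses stay bounded.

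Section~\ref{sec:setup} gives the model, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:scal} evaluates the margin, shows that weakly tied networks fail in polynomial time, and identifies designs whose exponent does not decay with size. Section~\ref{sec:concl} concludes.

\section{Problem Setup}\label{sec:setup}

\subsection{Definitions}
The physical layer $\mathcal G^P$ and the communication layer $\mathcal G^C$ are connected undirected graphs on $n\ge2$ nodes. Their edge weights are the susceptances $b_{ij}$ and the averaging gains $c_{ij}$, and their Laplacians are $\LB$ and $\LC$. The smallest nonzero eigenvalues of $\LB$ and $\LC$ are $\lambda_2$ and $\nu$, respectively. For a line $e=(i,j)$ we write $b_e=b_{ij}$ and $\theta_e=\theta_i-\theta_j$, and likewise for other nodal vectors. The Euclidean and operator norms are denoted $\|\cdot\|$, the pseudoinverse $\dagger$, and the vector of ones $\one$.

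\subsection{Power network and secondary control}
Let $f_i(\theta)=\sum_j b_{ij}\sin(\theta_i-\theta_j)$. We use the DAPI model of~\cite{FTS} before linearization:
\begin{equation}\label{eq:model}
\begin{aligned}
\dot\theta&=\omega,\\
M\dot\omega&=-D\omega-f(\theta)+P+\Omega+\sigma\eps w,\\
Q\dot\Omega&=-(\omega+\eps\eta)-\LC\Omega .
\end{aligned}
\end{equation}
The diagonal matrices $M,D,Q$ hold the inertias $m_i$, the dampings $d_i$ and the integrator constants $q_i$. The injection $P$ is constant. The measurement noise $\eta$ and the load noise $w$ are independent standard Gaussian white noises in $\mathbb R^n$, and $\sigma=0$ is allowed. Under CAPI, $\Omega$ is a multiple of $\one$, $Q=qI$, and the last equation becomes $q\dot\Omega=-\frac1n\one\one^\top(\omega+\eps\eta)$.

\subsection{Performance metric}
Fix $\rho\in(0,\pi/2)$. A state is \emph{secure} if, on every line,
\begin{equation}\label{eq:secure}
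|\theta_e|<\rho,\qquad |\omega_e|<\bar\omega:=\tfrac12\cot\rho\,\min_i\frac{d_i}{m_i}.
\end{equation}
We suppose that there is a secure equilibrium $(\theta^*,0,\Omega^*)$, called the operating point. Thus $\Omega^*=-\frac1n\one\one^\top P$ and $f(\theta^*)=P+\Omega^*$. Unless stated otherwise, the system starts there. The \emph{lifetime} $\life$ is the first time at which the state is not secure. We will compare it with the \emph{static margin}
\begin{equation}\label{eq:margin}
r:=\min\big\{\|f(\theta)-f(\theta^*)\|:\ \max_e|\theta_e|=\rho\big\},
\end{equation}
which involves only the power flow equations.

\subsection{Closed-loop dynamics}
Changing the sine outside $[-\rho,\rho]$ does not affect a trajectory before it reaches the angle limit. Except in Proposition~\ref{prop:slip}, we therefore replace the sine by the function $\mathrm s$ that continues it from $[-\rho,\rho]$ with slope $\cos\rho$. Define
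\[
U(\theta)=\sum_e b_e\int_{\theta_e^*}^{\theta_e}\big(\mathrm s(x)-\mathrm s(\theta_e^*)\big)\,dx,
\]
and let $p=\nabla U(\theta)$ and $H=\nabla^2U(\theta)$. Then $p\perp\one$, and $p=f(\theta)-f(\theta^*)$ within the angle limits. Everywhere,
\begin{equation}\label{eq:hess}
\cos\rho\,\LB\preceq H\preceq\LB .
\end{equation}
Hence $\nabla U$ maps $\theta^*+\one^\perp$ homeomorphically onto $\one^\perp$. In particular $r>0$, and $r$ is the distance from $f(\theta^*)$ to the balanced injections that no secure angles produce. It also follows that
\begin{equation}\label{eq:PL}
2\lambda_2\cos\rho\;U\le\|p\|^2\le2\|\LB\|\,U .
\end{equation}
From now on, $\Omega$ denotes the deviation from $\Omega^*$. The noise-free vector field is then $F=(\omega,a,y)$, where
\begin{equation}\label{eq:field}
Ma=-D\omega-p+\Omega,\qquad Qy=-\omega-\LC\Omega .
\end{equation}

\section{The Impact of Measurement Noise on the Lifetime}\label{sec:main}
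The following assumptions, with a fixed $\kappa\ge1$, hold throughout unless stated otherwise.

\begin{assumption}[Bounded local parameters]\label{as:loc}
For all $i$, we have $m_i,d_i,q_i\in[1/\kappa,\kappa]$ and $\sum_jb_{ij}\le\kappa$. Moreover, $0\le\sigma\le\kappa$.
\end{assumption}

\begin{assumption}[Comparable layers]\label{as:com}
$\kappa^{-1}\LB\preceq\LC\preceq\kappa\LB$.
\end{assumption}

These include the fixed tuning $\LC=\gamma\LB$ of~\cite{FTS}, but the two layers need not have the same edges and their Laplacians need not commute. The letters $c$ and $C$ denote positive constants that \emph{depend only on $\kappa$ and $\rho$} and may change between occurrences. Note that $\|\LB\|,\|\LC\|\le C$.

Consider also the deterministic system in which $w=0$ and $\eps\eta$ is replaced by a measurement error $g(t)$. Let $\mathcal I$ be the infimum of $\frac12\int\|g\|^2dt$ over all errors that take the operating point to an insecure state.

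\begin{theorem}[Lifetime under measurement noise]\label{thm:main}
Under Assumptions~\ref{as:loc} and~\ref{as:com}, DAPI control satisfies $cr^2\le\mathcal I\le Cr^2$ and
\begin{equation}\label{eq:main}
\begin{aligned}
cr^2&\le\liminf_{\eps\to0}\eps^2\log\E\life\\
&\le\limsup_{\eps\to0}\eps^2\log\E\life\le Cr^2 .
\end{aligned}
\end{equation}
The same holds if the frequency limit is dropped from~\eqref{eq:secure}.
\end{theorem}

The proof occupies the rest of this section. The physical energy is not a suitable Lyapunov function for it. A measurement error supplies the power $-\Omega^\top g$, and absorbing this in the dissipation $\Omega^\top\LC\Omega$ costs a factor $1/\nu$. We construct a function that behaves like $\|p\|^2$ instead.

\subsection{The role of distributed averaging}
If $M$, $D$ and $Q$ are neglected, the noise-free dynamics become $\dot\theta=-\LC\nabla U(\theta)$. This is a gradient flow in the metric $\LC^\dagger$, whereas the noise is white in the Euclidean metric. The next lemma shows that it is also the gradient flow of another function, in a metric that is uniformly equivalent to the Euclidean one.

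\begin{lemma}\label{lem:key}
Let $\Gamma$ be symmetric with $\gamma_-\LB\preceq\Gamma\preceq\gamma_+\LB$, where $\gamma_->0$. There are a $C^1$ function $V(\theta)$, invariant under shifts along $\one$, and symmetric matrices $\Lambda(\theta)$ with $\Lambda\one=0$, such that
\begin{gather}
\nabla V=\Lambda\,\Gamma p,\label{eq:grad}\\
\tfrac12\sqrt{\gamma_-}\,\|p\|^2\le V\le\tfrac12\sqrt{\gamma_+/\cos\rho}\,\|p\|^2,\label{eq:V}\\
\sqrt{\cos\rho/\gamma_+}\,I\preceq\Lambda\preceq\gamma_-^{-1/2}I\quad\text{on }\one^\perp.\label{eq:Lam}
\end{gather}
\end{lemma}

\begin{proof}
We work on $\one^\perp$, where all the matrices below are invertible. For $t>0$, define
\begin{gather*}
K_t(\theta)=\max_{h\perp\one}\Big\{U(\theta)-U(\theta-h)-\frac{h^\top\Gamma^{-1}h}{2t}\Big\},\\
V(\theta)=\frac1\pi\int_0^\infty K_t(\theta)\,t^{-3/2}\,dt .
\end{gather*}
Diagonalizing $\LB$ shows that, for all $\alpha,\gamma>0$,
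\begin{equation}\label{eq:int}
\frac1\pi\int_0^\infty\!\Big(\alpha\LB+\frac{\LB^{-1}}{\gamma t}\Big)^{-1}t^{-3/2}\,dt=\sqrt{\frac\gamma\alpha}\,I .
\end{equation}
By~\eqref{eq:hess}, $U(\theta)-U(\theta-h)$ lies between the values of $p^\top h-\frac\alpha2h^\top\LB h$ at $\alpha=1$ and at $\alpha=\cos\rho$. Maximizing over $h$, we find that $K_t$ lies between the values of
\[
\tfrac12\,p^\top\big(\alpha\LB+\LB^{-1}/(\gamma t)\big)^{-1}p
\]
at $(\alpha,\gamma)=(1,\gamma_-)$ and at $(\cos\rho,\gamma_+)$. Now~\eqref{eq:int} gives~\eqref{eq:V}.

The maximizer $h_t$ is unique and solves $\Gamma\nabla U(\theta-h_t)=h_t/t$. It is $C^1$ in $\theta$ by the implicit function theorem. Put $H_t=\int_0^1H(\theta-sh_t)\,ds$. Then
\[
\nabla K_t=p-\nabla U(\theta-h_t)=H_th_t,
\]
and therefore
\[
\Gamma p=\Gamma\nabla K_t+h_t/t=(\Gamma+H_t^{-1}/t)\,\nabla K_t .
\]
The inverse of $\Gamma+H_t^{-1}/t$ has norm at most $\min\{t\|\LB\|,(\gamma_-\lambda_2)^{-1}\}$. We may thus differentiate under the integral, which gives~\eqref{eq:grad} with
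\[
\Lambda=\frac1\pi\int_0^\infty(\Gamma+H_t^{-1}/t)^{-1}\,t^{-3/2}\,dt .
\]
Each $H_t$ obeys~\eqref{eq:hess}, and inversion reverses the order of positive definite matrices. Applying~\eqref{eq:int} with $(\alpha,\gamma)=(\gamma_+,\cos\rho)$ and $(\gamma_-,1)$ yields~\eqref{eq:Lam}.
\end{proof}

\begin{rem}
The function $U-K_t$ is a Moreau envelope~\cite{Moreau}. For quadratic $U$, the matrix $\Lambda$ is the geometric mean of $H$ and $\Gamma^{-1}$, and~\eqref{eq:Lam} is the monotonicity of that mean~\cite{KA}. Weighted integrals of nonlinear resolvents also occur in the interpolation theory of monotone operators~\cite{Brezis}. What we need beyond these ideas is that the factorization~\eqref{eq:grad} remains exact for nonquadratic $U$.
\end{rem}

\begin{rem}
For the reduced model $\dot\theta=-\gamma\LB p-g$, the lemma gives explicit constants:
\[
\gamma r^2\le\mathcal I\le\gamma r^2/\cos\rho ,
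\]
where only the angle limit is imposed. The lower bound follows from $\dot V\le\frac14g^\top\Lambda g$. For the upper bound, take $g=-2\gamma\LB p$, which reverses the flow and gives $\dot V=\frac14g^\top\Lambda g$.
\end{rem}

\subsection{The role of the local dynamics}
We now restore $M$, $D$ and $Q$, without assuming any separation of time scales. Apply Lemma~\ref{lem:key} with
\[
\Gamma=(I+\LC D)^{-1}\LC=\LC^{1/2}\big(I+\LC^{1/2}D\LC^{1/2}\big)^{-1}\LC^{1/2},
\]
which satisfies $c\LB\preceq\Gamma\preceq C\LB$. Conjugation by $D^{1/2}$ shows that $\|(I+\LC D)^{-1}\|\le\kappa$. Eliminating $\Omega$ from~\eqref{eq:field} gives $(I+\LC D)\omega+\LC p=-Qy-\LC Ma$, and so
\begin{equation}\label{eq:slave}
\|\omega+\Gamma p\|\le C(\|a\|+\|y\|).
\end{equation}
Let $\nabla'$ denote differentiation with respect to $(\omega,\Omega)$, the variables on which the noise acts.

\begin{lemma}\label{lem:lyap}
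On the set $\max_e|\theta_e|\le\rho$ there is a function $W$, quadratic in $(\omega,\Omega)$ with coefficients that are $C^1$ in $\theta$, such that
\begin{gather}
c(\|p\|^2+\|F\|^2)\le W\le C(\|p\|^2+\|F\|^2),\label{eq:W1}\\
F^\top\nabla W\le-c\|F\|^2+C\|\omega\|^3,\label{eq:W2}\\
\|\nabla'W\|\le C\|F\|,\qquad\|\nabla'^2W\|\le C.\label{eq:W3}
\end{gather}
\end{lemma}

\begin{proof}
Dots denote derivatives along $F$. By~\eqref{eq:grad}, \eqref{eq:Lam} and~\eqref{eq:slave},
\begin{align*}
\dot V=\omega^\top\Lambda\Gamma p&\le-c\|\Gamma p\|^2+C\|\omega+\Gamma p\|^2\\
&\le-c_1\|\omega\|^2+C_1(\|a\|^2+\|y\|^2).
\end{align*}
Differentiating~\eqref{eq:field} gives $M\dot a=-Da-H\omega+y$ and $Q\dot y=-a-\LC y$. Define
\[
E=\tfrac12(a^\top Ma+\omega^\top H\omega+y^\top Qy),\qquad N=-y^\top Ma .
\]
Then
\begin{align*}
\dot E&=-a^\top Da-y^\top\LC y+\tfrac12\omega^\top\dot H\omega,\\
\dot N&=-\|y\|^2+y^\top Da+y^\top H\omega+a^\top MQ^{-1}(a+\LC y).
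\end{align*}
Here $|\omega^\top\dot H\omega|\le\sum_eb_e|\omega_e|^3\le C\|\omega\|^3$. Since $H\preceq\kappa\LC$, we also have $|y^\top H\omega|\le C(y^\top\LC y)^{1/2}\|\omega\|$. With $k_1=2(C_1+1)$, Young's inequality gives
\[
\dot V+k_1\dot N\le-\tfrac{c_1}2\|\omega\|^2-\|y\|^2+C(\|a\|^2+y^\top\LC y).
\]
Set $W=V+k_1N+k_2E$. Choose $k_2=k_2(\kappa,\rho)$ so large that $k_2\dot E$ absorbs the last term with $\|a\|^2$ to spare, and that $k_1|N|\le k_2E/2$. This proves~\eqref{eq:W2}.

By~\eqref{eq:V}, $W\ge c(\|p\|^2+\|a\|^2+\|y\|^2)$. The right side controls $\|\omega\|^2$ by~\eqref{eq:slave}, and~\eqref{eq:W1} follows. Finally, $V$ does not depend on $(\omega,\Omega)$, while $E$ and $N$ are bounded quadratic forms in $F$. As $F$ is affine in $(\omega,\Omega)$ with bounded Jacobian, we obtain~\eqref{eq:W3}.
\end{proof}

\begin{lemma}\label{lem:steer}
There are $T<\infty$ and an error $g$ with $\int_0^T\|g\|^2dt\le Cr^2$ that takes the operating point to a state with $\max_e|\theta_e(T)|>\rho$.
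\end{lemma}

\begin{proof}
Perturb a minimizer in~\eqref{eq:margin} to obtain $\theta^\sharp\in\theta^*+\one^\perp$ with $\max_e|\theta^\sharp_e|>\rho$ and $\|\nabla U(\theta^\sharp)\|\le2r$. Let $x(t)=\theta^\sharp$ on $[0,1]$, and let $x$ solve $\dot x=\Gamma\nabla U(x)$ for $t\le0$. By~\eqref{eq:hess}, $x-\theta^*$ and $\dot x$ decay exponentially as $t\to-\infty$. For $t<0$ we have $\frac{d}{dt}V(x)=\dot x^\top\Lambda\dot x$. Lemma~\ref{lem:key} and the identity $\LC=(I+\LC D)\Gamma$ therefore give
\[
\|\dot x\|_{L^2}+\|\LC\nabla U(x)\|_{L^2}\le Cr,
\]
where the norms are taken over $(-\infty,1]$.

Let $\theta$ be the convolution of $x$ with a fixed smooth probability density supported in $[0,1]$. Then $\theta(1)=\theta^\sharp$. By Young's convolution inequality, $\theta-x$ and the first three derivatives of $\theta$ have $L^2$ norm at most $Cr$. Since $\LC\nabla U$ is $C$-Lipschitz, $\|\LC\nabla U(\theta)\|_{L^2}\le Cr$ as well. Set
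\[
\Omega=M\ddot\theta+D\dot\theta+\nabla U(\theta),\qquad g=-\dot\theta-Q\dot\Omega-\LC\Omega .
\]
Then $(\theta,\dot\theta,\Omega)$ is a trajectory with error $g$. Using $\frac d{dt}\nabla U(\theta)=H\dot\theta$, we get $\|g\|_{L^2}\le Cr$.

To start at the operating point at a finite time, multiply $\theta-\theta^*$ by a smooth step that rises from $0$ to $1$ on $[1-T,2-T]$. This changes $g$ by $o(1)$ in $L^2$ as $T\to\infty$. A time shift completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We prove the lower bounds with both limits in~\eqref{eq:secure} and the upper bounds with the angle limit alone. This covers both versions of the statement.

\emph{Lower bounds.} Moving a single angle until one of its lines reaches the limit shows that $r\le4\kappa$. By~\eqref{eq:W1} and~\eqref{eq:W2}, we can thus choose a level $\ell=cr^2$ such that $W\le\ell$ implies
\[
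\|p\|\le r/2,\quad\|\omega\|\le\bar\omega/2,\quad F^\top\nabla W\le-c\|F\|^2 .
\]
So $W$, which starts at zero, must reach $\ell$ before the state becomes insecure. Until then, an error $g$ gives
\[
\dot W\le-c\|F\|^2+C\|F\|\|g\|\le C\|g\|^2 .
\]
Hence $\mathcal I\ge cr^2$.

Let $\mathcal A$ be the generator of the diffusion. It\^o's formula applies to $W$ because $\theta$ has $C^1$ paths. By~\eqref{eq:slave}, $c\lambda_2\|p\|\le\|\Gamma p\|\le C\|F\|$, and so $\|F\|^2\ge c\lambda_2^2W$. Put $s=W/\eps^2$. For small $\beta=\beta(\kappa,\rho)$, \eqref{eq:W3} gives, on $\{W\le\ell\}$,
\begin{align*}
\mathcal A\,\ee^{\beta s}&\le\beta\eps^{-2}\ee^{\beta s}\big(-c\|F\|^2+C\beta\|F\|^2+Cn\eps^2\big)\\
&\le\beta\,\ee^{\beta s}(Cn-c\lambda_2^2s)\le\ee^{Cn/\lambda_2^2}.
\end{align*}
Dynkin's formula, stopped when $W=\ell$, yields for every $\eps>0$
\begin{equation}\label{eq:lower}
\E\life\ge\ee^{-Cn/\lambda_2^2}\big(\ee^{\beta\ell/\eps^2}-1\big).
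\end{equation}

\emph{Upper bounds.} Lemma~\ref{lem:steer} gives $\mathcal I\le Cr^2$. To bound $\E\life$, we must also show that the state keeps returning to the operating point. We use the energy with a cross term, in the manner of~\cite{WPM}:
\[
\Phi=U+\tfrac12\omega^\top M\omega+\tfrac12\Omega^\top Q\Omega-\delta(\Omega-p)^\top M\omega .
\]
For small $\delta=\delta(\kappa)$, \eqref{eq:PL} shows that $\Phi$ is comparable to $U+\|\omega\|^2+\|\Omega\|^2$. Along $F$, the first three terms have derivative $-\omega^\top D\omega-\Omega^\top\LC\Omega$. The last has derivative at most $-\frac\delta2\|\Omega-p\|^2+C\delta(\|\omega\|^2+\Omega^\top\LC\Omega)$. Since $p\perp\one$,
\begin{equation}\label{eq:Phi}
\begin{aligned}
F^\top\nabla\Phi&\le-c\big(\|\omega\|^2+\Omega^\top\LC\Omega+\|\Omega-p\|^2\big)\\
&\le-c\nu\big(\|\omega\|^2+\|\Omega\|^2+\|p\|^2\big).
\end{aligned}
\end{equation}
Thus $\mathcal A\Phi\le-\mu\Phi+Cn\eps^2$, where $\mu>0$ depends on the network but not on $\eps$.

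Take $T$ and $g$ from Lemma~\ref{lem:steer}. The drift is globally Lipschitz, so the solution depends continuously on the initial state and on the integrated noise. Hence there is a $\varrho>0$ with the following property. From any state in $\mathcal B=\{\Phi\le\varrho\}$, the angle limit is violated at time $T$ whenever $(\eps\int w,\eps\int\eta)$ stays within $\varrho$ of $(0,\int g)$ on $[0,T]$. By Schilder's theorem~\cite[Thm.~5.2.3]{DZ}, the probability $\pi_\eps$ of this event satisfies
\[
\liminf_{\eps\to0}\eps^2\log\pi_\eps\ge-\tfrac12\textstyle\int_0^T\|g\|^2dt\ge-Cr^2 .
\]

Divide time into cycles, each of which starts in $\mathcal B$, runs for time $T$, and then continues until the state is in $\mathcal B$. For small $\eps$, we have $\E\Phi\le2\varrho$ after time $T$, and $\mathcal A\Phi\le-\mu\varrho/2$ outside $\mathcal B$. Given the past, a cycle therefore has mean length at most $T+4/\mu$ and contains a violation with probability at least $\pi_\eps$. It follows that $\E\life\le(T+4/\mu)/\pi_\eps$. \hfill$\blacksquare$

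\section{Limits on the Size of DAPI-Controlled Networks}\label{sec:scal}
For a fixed tuning, Theorem~\ref{thm:main} reduces the scalability of DAPI to a power flow calculation. We call a set $S$ of nodes with $1\le|S|\le n/2$ an \emph{area}. Its \emph{tie capacity} is $b_S=\sum_{i\in S,j\notin S}b_{ij}$. Its centered indicator $\chi=\one_S-\frac{|S|}n\one$ satisfies $\|\chi\|^2=|S|(n-|S|)/n\ge|S|/2$.

\subsection{Scaling of the margin with network size}
\begin{proposition}[Static margins]\label{prop:margin}
(a) For every network and every area, $r^2\le8b_S^2/|S|$.

(b) If $\mathcal G^P$ is a tree in which line $e$ separates $n_e$ nodes from the others, then
\[
r^2=\min_e\frac{n\,b_e^2(\sin\rho-|\sin\theta_e^*|)^2}{n_e(n-n_e)} .
\]

(c) Let $\mathcal G^P$ be a $d$-dimensional torus with equal sides of length at least $3$, with $b_e=b$ and $\theta^*=0$. With $R=\operatorname{tr}(\LB^\dagger)/(bdn)$,
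\[
\rho^2\cos^2\!\rho\,/R\le r^2\le d\rho^2/R .
\]
\end{proposition}

\begin{proof}
(a) Changing the injections by $2b_S\chi/\|\chi\|^2$ changes the export of $S$ by $2b_S$. Secure angles cannot do this, so $r\le2b_S/\|\chi\|$.

(b) In a tree, the flow on $e$ is the sum of the injections on one side of $e$. The secure injections thus form a polytope, and the formula is the least squared distance to its bounding hyperplanes.

(c) Let $\partial_k$ be the forward difference in direction $k$. These operators are normal and commute, and $f(\theta)=b\sum_k\partial_k^\top\sin(\partial_k\theta)$. Within the angle limits,
\begin{align*}
(\LB\theta)^\top f(\theta)&=b^2\textstyle\sum_{k,l}(\partial_l\partial_k\theta)^\top\partial_l\sin(\partial_k\theta)\\
&\ge b^2\cos\rho\textstyle\sum_{k,l}\|\partial_l\partial_k\theta\|^2=\cos\rho\,\|\LB\theta\|^2 .
\end{align*}
Hence $\|f(\theta)\|\ge\cos\rho\,\|\LB\theta\|$. Also, $\|f(\theta)\|\le b\sum_k\|\partial_k^2\theta\|\le\sqrt d\,\|\LB\theta\|$.

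Let $v_e$ be the incidence vector of line $e$. By symmetry and the identity $\sum_eb\,v_ev_e^\top=\LB$, we have $\|\LB^\dagger v_e\|^2=R$ for all $e$. Since $\theta_e=(\LB^\dagger v_e)^\top\LB\theta$, the least value of $\|\LB\theta\|$ subject to $\max_e|\theta_e|=\rho$ is $\rho/\sqrt R$.
\end{proof}

The quantity $R$ scales like $n$, $\log n$ and $1$ for $d=1$, $d=2$ and $d\ge3$~\cite{FTS,TS}. On these lattices, the lifetime exponent therefore scales as the reciprocal of the per-node losses in~\cite{FTS}, even if the generators differ. A tree with maximum degree $k$ has a line with at least $(n-1)/k$ nodes on each side. Every radial network of bounded degree thus has $r^2=O(1/n)$.

\begin{rem}
Bounded per-node losses do not protect the exponent. Join two bounded-degree expanders of equal size by one line, with unit weights throughout. All effective resistances are bounded, so $\operatorname{tr}(\LB^\dagger)/n$ and the per-node losses of~\cite{FTS} are bounded. Nevertheless, $r^2=O(1/n)$ by (a).
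\end{rem}

\subsection{Failure at a fixed noise level}
The limit in~\eqref{eq:main} is taken with the network fixed. Together with Proposition~\ref{prop:margin}(a), it suggests that failure stops being rare once $\eps\sqrt{|S|}$ exceeds $b_S$. This competition between volume fluctuations and a boundary recalls the Imry--Ma argument~\cite{IM}. The next result confirms it without taking any limit.

\begin{theorem}[Weakly tied areas]\label{thm:cut}
Under Assumptions~\ref{as:loc} and~\ref{as:com}, and with both limits in~\eqref{eq:secure}, every area $S$, every $\eps>0$ and every initial state satisfy
\[
\E\life\le\frac C{\lambda_2^2}\exp\Big(\frac{C\,b_S^2}{\eps^2|S|}\log\big(2+\lambda_2^{-1}\big)\Big).
\]
\end{theorem}

\begin{proof}
We find a small shift of the noise such that the original and the shifted solutions cannot both remain secure. Write $|v|_s^2=v^\top\LC^sv$, using the pseudoinverse when $s<0$.

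(Part 1: The shift) Let $\chi_j$ be the projection of $\chi$ onto the eigenvectors of $\LC$ with eigenvalues in $[2^j,2^{j+1})$. Choose $j_0$ to maximize $\|\chi_j\|$, and put $h=\|\chi_{j_0}\|$ and $\lambda=2^{j_0}$. Counting the bands that meet the spectrum gives
\begin{equation}\label{eq:h}
\lambda\ge c\lambda_2,\qquad h^2\ge c|S|/\log(2+\lambda_2^{-1}).
\end{equation}
Let $z=4b_S\chi_{j_0}/h^2$, so that $\chi^\top z=4b_S$ and $|z|_{-1}\le4b_S/(h\sqrt\lambda)$.

Consider two solutions with the same initial state and load noise, driven by $\eps\eta$ and by $\eps\eta-\LC z$. Suppose that both are secure on $[0,T]$. Their difference, marked by tildes, starts at zero and obeys $\dot{\tilde\theta}=\tilde\omega$ and
\[
M\dot{\tilde\omega}=-D\tilde\omega-\bar H\tilde\theta+\tilde\Omega,\qquad Q\dot{\tilde\Omega}=-\tilde\omega+\LC(z-\tilde\Omega).
\]
Here $\bar H(t)$ is the Laplacian with weights $b_e\int_0^1\cos(\theta_e+s\tilde\theta_e)\,ds$, and it obeys~\eqref{eq:hess}. With $k=2\max_im_i/d_i$, the frequency limit gives $\dot{\bar H}\preceq\bar\omega\tan\rho\,\bar H=\bar H/k$.

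(Part 2: An incremental estimate) The vector $\zeta=\tilde\theta+Q\tilde\Omega$ satisfies $\dot\zeta=\LC(z-\tilde\Omega)$, so $\zeta\perp\one$. Define
\begin{align*}
\Psi={}&\tfrac k2\big(\tilde\omega^\top M\tilde\omega+\tilde\theta^\top\bar H\tilde\theta+\tilde\Omega^\top Q\tilde\Omega\big)\\
&+\tilde\theta^\top M\tilde\omega+\tfrac12\tilde\theta^\top D\tilde\theta+\tfrac12\zeta^\top\LC^\dagger\zeta .
\end{align*}
Since $kD\succeq2M$, we have $\Psi\ge\frac14\tilde\theta^\top D\tilde\theta$. On differentiating, the terms $\pm\tilde\theta^\top\tilde\Omega$ cancel, and
\begin{align*}
\dot\Psi\le{}&-\tilde\omega^\top M\tilde\omega-\tfrac12\tilde\theta^\top\bar H\tilde\theta-\tilde\Omega^\top Q\tilde\Omega\\
&+\tilde\theta^\top z+\tilde\Omega^\top(Q+k\LC)z\;\le\;-cZ^2+C|z|_{-1}^2,
\end{align*}
where $Z^2=\|\tilde\omega\|^2+|\tilde\theta|_1^2+\|\tilde\Omega\|^2$. Integration and the Cauchy--Schwarz inequality give, for $t\le T$,
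\begin{equation}\label{eq:incr}
\|\tilde\theta(t)\|\le\frac{Cb_S\sqrt t}{h\sqrt\lambda},\qquad\int_0^tZ\le\frac{Cb_S\,t}{h\sqrt\lambda}.
\end{equation}

(Part 3: Power balance of the area) For an integer $J\ge0$, let $\chi^-=\sum_{j<j_0-J}\chi_j$ and $\chi^+=\chi-\chi^-$. Define
\[
X=(\chi^+)^\top\big(\LC^\dagger\zeta+M\tilde\omega+D\tilde\theta\big).
\]
Then
\[
\dot X=4b_S-\chi^\top\bar H\tilde\theta+(\chi^-)^\top\bar H\tilde\theta .
\]
The quantity $\chi^\top\bar H\tilde\theta$ is the difference between the exports of $S$ in the two solutions, so it is at most $2b_S$. The last term has modulus at most $C|\chi^-|_1Z$. Since $\|\chi_j\|\le h$ for all $j$, we have $|\chi^-|_1^2\le2^{1-J}\lambda h^2$. By~\eqref{eq:incr}, the integral of the last term over $[0,t]$ has modulus at most $C2^{-J/2}b_St$. Fix $J=J(\kappa,\rho)$ so that this is at most $b_St$. Then $X(t)\ge b_St$.

On the other hand, $|\chi^+|_{-s}\le Ch\lambda^{-s/2}$ for $s=1,3$, and the boundedness of $\LC$ gives
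\[
|X|\le C|\chi^+|_{-3}Z+C|\chi^+|_{-1}\|\tilde\theta\| .
\]
Averaging over $[0,T]$ and using~\eqref{eq:incr}, we obtain $T/2\le C(\lambda^{-2}+\sqrt T\lambda^{-1})$. This is false for $T=C_2\lambda^{-2}$ with $C_2=C_2(\kappa,\rho)$ large. For this $T$ and every noise path, at least one of the two solutions fails by time $T$.

(Part 4: Change of measure) Let $\pi_0$ and $\pi_1$ be the probabilities that the original and the shifted solution fail by time $T$. We have shown that $\pi_0+\pi_1\ge1$. By the Cameron--Martin formula, the likelihood ratio of the shifted noise has second moment $\ee^G$, where
\[
G=T\|\LC z\|^2/\eps^2\le Cb_S^2/(\eps^2h^2).
\]
The Cauchy--Schwarz inequality gives $\pi_1^2\le\pi_0\ee^G$, and therefore $\pi_0\ge\ee^{-G}/4$. This holds from every initial state, so the Markov property gives $\E\life\le4T\ee^G$. Now apply~\eqref{eq:h}.
\end{proof}

\begin{corollary}\label{cor:poly}
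Suppose in addition that $b_e\ge1/\kappa$ on all lines. If some area has $b_S\le\eps\sqrt{|S|}$, or if $\mathcal G^P$ is a tree with $n\ge\eps^{-2}$, then $\E\life\le n^C$.
\end{corollary}

\begin{proof}
Here $\lambda_2\ge c/n^2$ and all degrees are at most $\kappa^2$. A tree then has an area with $|S|\ge cn$ and $b_S\le\kappa$. Apply Theorem~\ref{thm:cut}.
\end{proof}

A radial network with about $\eps^{-2}$ nodes thus has a mean lifetime that is at most polynomial in $1/\eps$, even with no load and no load noise. In long networks one can say more: synchronism itself is lost.

\begin{proposition}[Pole slips]\label{prop:slip}
Consider~\eqref{eq:model} with the unmodified sine, and let $\eps\le1$. If $n\lambda_2\le c\eps^2$, then with probability at least $1/2$ some line has $|\theta_e|>3\pi$ at time $\lambda_2^{-2}$. On a path or a ring, the condition holds once $n\ge C\eps^{-2}$.
\end{proposition}

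The proof is given in the appendix.

\subsection{Designs with a size-independent exponent}
Centralization and better connected communication reduce the linearized losses~\cite{FTS,TS}. They also prevent the decay of the exponent. Define the energy barrier $\Delta=\min\{U(\theta):\max_e|\theta_e|=\rho\}$. By~\eqref{eq:hess},
\[
\Delta\ge\tfrac12\cos\rho\,\min_eb_e(\rho-|\theta_e^*|)^2,
\]
and this bound involves only individual lines.

\begin{proposition}\label{prop:capi}
Let Assumption~\ref{as:loc} hold. Use either CAPI, or DAPI with $\nu\ge1/\kappa$ and $\|\LC\|\le\kappa$ in place of Assumption~\ref{as:com}. Then $\liminf_{\eps\to0}\eps^2\log\E\life\ge c\Delta$.
\end{proposition}

\begin{proof}
Let $Z^2=\|\omega\|^2+\|\Omega\|^2+\|p\|^2$. For DAPI, the derivation of~\eqref{eq:Phi} needs only $\|\LC\|\le C$, and it gives $F^\top\nabla\Phi\le-cZ^2$. For CAPI, the same computation applies without the terms in $\LC$, because $\Omega\perp p$.

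Further, $\|\nabla'\Phi\|\le CZ$, $\|\nabla'^2\Phi\|\le C$, and $Z^2\ge c\lambda_2^2\Phi$ by~\eqref{eq:PL}. Moving a single angle shows that $\Delta\le C$, so an insecure state has $\Phi\ge c\min\{\Delta,\bar\omega^2\}\ge c\Delta$. The argument for~\eqref{eq:lower} now applies with $\Phi$ and $Z$ in place of $W$ and $\|F\|$.
\end{proof}

The condition on $\LC$ is met by a bounded-degree expander with fixed gains. It therefore requires only a few links per node, although they may have to span long distances.

\section{Conclusions}\label{sec:concl}
When the communication layer is comparable to the grid and the local parameters are bounded, the small-noise lifetime exponent of a lossless DAPI-controlled network is its squared static margin, up to constants. In this sense, the integrators turn measurement noise into independent errors in the nodal injections. Such errors add up over an area and must pass through its tie lines. This gives a concrete form to the size limit anticipated in~\cite{FTS}: with susceptances bounded below, a lifetime beyond polynomial in $n$ requires $b_S>\eps\sqrt{|S|}$ for every area.

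Several questions remain. Our constants degenerate as $\rho\to\pi/2$, and we have not treated line resistances or voltage dynamics. At a fixed noise level, the lower bound~\eqref{eq:lower} and Theorem~\ref{thm:cut} do not match. On a uniform unloaded path, for example, they place the critical size only between the orders $\eps^{-1/3}$ and $\eps^{-2}$. We expect the latter to be correct up to logarithms.

\appendix
\subsection{Proof of Proposition~\ref{prop:slip}}
Here $p=f(\theta)-f(\theta^*)$ for all $\theta$, so $\|p\|^2\le Cn$. For small $\delta=\delta(\kappa)$, the function
\[
\Phi_0=\tfrac12\omega^\top M\omega+\tfrac12\Omega^\top Q\Omega-\delta\,\Omega^\top M\omega
\]
is comparable to $\|\omega\|^2+\|\Omega\|^2$ and satisfies $\mathcal A\Phi_0\le-c\Phi_0+C\|p\|^2+Cn\eps^2$. Hence $\E(\|\omega\|^2+\|\Omega\|^2)\le Cn$ at all times.

Let $\LC v=\nu v$ with $\|v\|=1$, and recall that $\nu$ is comparable to $\lambda_2$. Put $\varphi=v-\frac\nu n(\one^\top Dv)\one$ and $\psi=\varphi+\nu Dv$. Then $\psi\perp\one$, $1\le\|\varphi\|\le C$ and $\|\psi\|\le C$. Define
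\[
X=\psi^\top\theta+Y,\qquad Y=\varphi^\top Q\Omega+\nu v^\top M\omega .
\]
By~\eqref{eq:model},
\[
\dot X=-\nu v^\top p-\eps\varphi^\top\eta+\sigma\eps\nu v^\top w .
\]
Let $T=\lambda_2^{-2}$ and $B=\sqrt{n/\lambda_2}$. We use three bounds.
\begin{itemize}
\item We have $|v^\top p|\le2\sum_eb_e|v_i-v_j|\le C\sqrt{n\lambda_2}$, where $e=(i,j)$. So the drift contributes at most $CB$ to $|X(T)-X(0)|$.
\item If all $|\theta_e|\le3\pi$, then $|\psi^\top\theta|\le C(\theta^\top\LB\theta/\lambda_2)^{1/2}\le CB$.
\item We have $Y(0)=0$, and Chebyshev's inequality gives $|Y(T)|\le CB$ with probability at least $3/4$.
\end{itemize}
The noise contributes to $X(T)-X(0)$ a Gaussian variable with standard deviation at least $\eps/\lambda_2$. Therefore
\[
\mathbb P\big(\max_e|\theta_e(T)|\le3\pi\big)\le\frac14+\frac{CB\lambda_2}\eps=\frac14+\frac{C\sqrt{n\lambda_2}}\eps ,
\]
which is at most $1/2$ if $n\lambda_2\le c\eps^2$. Paths and rings have $\lambda_2\le C/n^2$. \hfill$\blacksquare$

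\end{document}
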